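\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}

\title{A Short Proof of the Consistency of Lloyd's Algorithm\\ Under Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shen, Patel, Bhamidi, Pipiras and Liu studied Lloyd's algorithm on samples from a sub-Gaussian mixture that have undergone bounded, possibly dependent perturbations. Their main theorem states that a suitably initialized run reaches an exponentially small misclustering rate within $4\log n$ iterations. We give a short, self-contained proof. We count misassigned points by averaging them, which replaces the covariance and Bernstein bounds of earlier analyses by one union bound over subsets. We also measure progress through means of unperturbed samples, which keeps the perturbation out of the final recursion. The argument gives more than the original statement: the perturbation term disappears from the error bound, the hypotheses are weaker, and one event of high probability serves all perturbations, initializations and iterations.
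\end{abstract}

\section{Introduction}

Lloyd's algorithm \citep{lloyd} is often run on estimated coordinates, such as the rows of a spectral embedding. The estimation errors are computed from the whole sample, so they depend on one another and on the sampling noise. A guarantee for this setting has to allow for such dependence.

For unperturbed data there are two main lines of analysis. \citet{kk} proved convergence under a deterministic condition involving the spectral norm of the noise matrix, and \citet{as} simplified and sharpened their argument. For sub-Gaussian mixtures with noise level $\sigma$ and minimal separation $\Delta$, \citet{lz} obtained the misclustering rate $\exp(-\Delta^2/(16\sigma^2))$, allowing initial centers almost $\Delta/2$ away from the true means. \citet{gz} derived an exponential rate for Gaussian mixtures from a general theory of iterative algorithms, assuming an initial error that tends to zero.

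\citet[Theorem~3.1]{spbpl} extended the theorem of Lu and Zhou to samples that have each been displaced by at most $\epsilon$. Their proof, the only one we know of, rests on five concentration lemmas and three lemmas about the iterates. It splits the misclassification event first into four parts and later into six, each with its own threshold, and then solves a recursion for the expected error. Most of this work can be avoided.

\subsection{Informal description of the results}

\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \textbf{A short proof.} We prove the theorem of \citet{spbpl} under either of its initialization conditions, with the stated rate, probability and number of iterations. Two probabilistic lemmas concern the noise alone. Two deterministic lemmas then describe a step of the algorithm.

\item \textbf{A stronger conclusion.} The original error bound is the larger of $\exp(-\Delta^2/(16\sigma^2))$ and $\exp(-\Delta^2/(8\epsilon\sigma))$. The first term suffices.

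\item \textbf{Weaker hypotheses.} We need no bound on the ratio of the largest separation to the smallest. Each of the other four model assumptions is relaxed by a power of the number of clusters or of the dimension.
\end{enumerate}

\subsection{Organization of the paper}

Section~\ref{s:model} describes the model and Section~\ref{s:results} states the results. Section~\ref{s:roadmap} outlines the argument and identifies the ideas taken from earlier work. The complete proofs are in Appendix~\ref{s:proofs}.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. Norms are Euclidean and logarithms are natural. For vectors $x_1,\dots,x_n$ and a nonempty set $S\subseteq[n]$, put $\bar x_S=|S|^{-1}\sum_{i\in S}x_i$. A mean-zero random vector $X\in\R^r$ is subG$(\sigma^2)$ if $\E e^{\langle a,X\rangle}\le e^{\sigma^2\|a\|^2/2}$ for every $a\in\R^r$.

\section{Clustering Model}\label{s:model}

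\subsection{Perturbed sub-Gaussian mixtures}

Fix distinct means $\mu_1,\dots,\mu_K\in\R^r$, where $K\ge2$, and labels $z_1,\dots,z_n\in[K]$ in which every value occurs. Random labels are handled by conditioning on them. The observations are
\begin{equation}\label{model}
y_i=y_i^*+e_i,\qquad y_i^*=\mu_{z_i}+w_i,\qquad \|e_i\|\le\epsilon,
\end{equation}
where $w_1,\dots,w_n$ are independent and subG$(\sigma^2)$, with $\sigma>0$ and $\epsilon\ge0$. The perturbations $e_i$ may depend on the noise in any way.

\subsection{Lloyd's algorithm}

Given centers $\hat\mu_1^{(s)},\dots,\hat\mu_K^{(s)}$, one iteration computes
\[
\hat z_i^{(s+1)}\in\arg\min_{k\in[K]}\|y_i-\hat\mu_k^{(s)}\|,\qquad
T_k^{(s+1)}=\{i:\hat z_i^{(s+1)}=k\},\qquad
\hat\mu_k^{(s+1)}=\bar y_{T_k^{(s+1)}}.
\]
Ties are broken arbitrarily. The algorithm starts either from centers $\hat\mu_k^{(0)}$ or from a partition into nonempty sets $T_k^{(0)}$. In the second case $\hat\mu_k^{(0)}$ is the mean of the observations in $T_k^{(0)}$.

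\section{Main Results}\label{s:results}

\subsection{Setup and error metrics}

Let $\cC_k=\{i:z_i=k\}$, $n_k=|\cC_k|$ and $\alpha=\min_k n_k/n$, so that $K\alpha\le1$. Let $\Delta$ and $\Delta_{\max}$ be the smallest and largest values of $\|\mu_g-\mu_h\|$ over $g\ne h$. As in \citet{spbpl}, the misclustering rate, the cluster-wise error and the center error are
\begin{gather*}
A_s=\min_{\pi}\frac1n\bigl|\{i:\hat z_i^{(s)}\ne\pi(z_i)\}\bigr|,\qquad
G_s=\max_k\max\Bigl\{\frac{|T_k^{(s)}\setminus\cC_k|}{|T_k^{(s)}|},\frac{|\cC_k\setminus T_k^{(s)}|}{n_k}\Bigr\},\\
\Gamma_s=\max_k\frac{\|\hat\mu_k^{(s)}-\mu_k\|}{\Delta},
\end{gather*}
where $\pi$ ranges over the permutations of $[K]$. We also use their two signal-to-noise ratios, and we write $\gamma$ for the noise part of their initialization margin:
\[
\rho_\sigma=\frac\Delta\sigma\sqrt{\frac{\alpha n}{n+Kr}},\qquad
\rho_\epsilon=\frac\Delta\epsilon\sqrt\alpha,\qquad
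\gamma=\frac1{\rho_\sigma}+\alpha^{-1/4}\sqrt{\frac\sigma\Delta}.
\]
When $\epsilon=0$, a quotient with $\epsilon$ in the denominator is read as $\infty$.

\subsection{Misclustering guarantees}

Our assumptions on the model are
\begin{equation}\label{assumptions}
\alpha n\ge10\log n,\qquad \gamma\le10^{-3},\qquad
\epsilon\,(\Delta+\sigma\sqrt r)\le10^{-3}\Delta^2.
\end{equation}
The initial partition or the initial centers must satisfy, respectively,
\begin{align}
G_0&\le\Bigl(\frac12-\gamma-\frac{2\epsilon}{\Delta}-\frac{\sqrt6}{\rho_\sigma}\Bigr)\frac{\Delta}{\Delta_{\max}},\label{init-labels}\\
\Gamma_0&\le\frac12-\gamma-\frac\epsilon\Delta.\label{init-centers}
\end{align}

\begin{theorem}[Uniform misclustering bound]\label{thm:main}
Assume \eqref{assumptions}. There is an event, determined by $w_1,\dots,w_n$ and of probability at least $1-1/n-e^{-\Delta/\sigma}$, on which the following holds. For all perturbations allowed by \eqref{model} and every initialization satisfying \eqref{init-labels} or \eqref{init-centers}, no estimated cluster becomes empty, and
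\[
A_s\le\exp\Bigl(-\frac{\Delta^2}{16\sigma^2}\Bigr)\qquad\text{for all }s\ge2+\log n.
\]
\end{theorem}

The original theorem is a special case. In \citet{spbpl} the constants $C_1,\dots,C_4$ below are unspecified and taken sufficiently large. We give admissible values without optimizing them.

\begin{corollary}[Theorem~3.1 of \citealp{spbpl}]\label{cor:original}
Let $C_1\ge5$, $C_2\ge10^6$, $C_3\ge10^3$ and $C_4\ge2\cdot10^3$, and let $C_5$ and $c_\epsilon>1$ be arbitrary. Suppose that
\[
n\alpha\ge C_1K\log n,\quad \rho_\sigma\ge C_2\sqrt K,\quad \rho_\epsilon\ge C_3\sqrt K,\quad
\frac{\Delta^2}{\epsilon\sigma}\ge C_4r,\quad \frac{\Delta_{\max}}\Delta\le C_5,
\]
and that the initialization satisfies one of
\begin{align*}
G_0&\le\Bigl(\frac12-\frac{\sqrt6+1}{\rho_\sigma}-\frac{(c_\epsilon+1)\sqrt\alpha+1}{\rho_\epsilon}-\alpha^{-1/4}\sqrt{\frac\sigma\Delta}\Bigr)\frac\Delta{\Delta_{\max}},\\
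\Gamma_0&\le\frac12-\frac1{\rho_\sigma}-\frac{c_\epsilon\sqrt\alpha+1}{\rho_\epsilon}-\alpha^{-1/4}\sqrt{\frac\sigma\Delta}.
\end{align*}
Then, with probability at least $1-1/n-2e^{-\Delta/\sigma}-2e^{-\Delta/\sqrt{\epsilon\sigma}}$,
\[
A_s\le\max\Bigl\{\exp\Bigl(-\frac{\Delta^2}{16\sigma^2}\Bigr),\ \exp\Bigl(-\frac{\Delta^2}{8\epsilon\sigma}\Bigr)\Bigr\}\qquad\text{for all }s\ge4\log n.
\]
\end{corollary}

\begin{rem}[Signal-to-noise condition]\label{rem:snr}
Since $\rho_\sigma\le\sqrt\alpha\,\Delta/\sigma$, we have $\gamma\le\rho_\sigma^{-1}+\rho_\sigma^{-1/2}$. It is therefore enough in Theorem~\ref{thm:main} that $\rho_\sigma$ exceed an absolute constant. Both \citet{lz} and \citet{spbpl} require it to exceed a multiple of $\sqrt K$.
\end{rem}

\begin{rem}[The noiseless case]
If $\sigma=0<\epsilon$, either initialization condition of Corollary~\ref{cor:original} gives $\Gamma_0+\epsilon/\Delta<1/2$. The first assignment is then exact. The new centers are within $\epsilon$ of the true means, so all later assignments are exact too. The same holds for $\sigma=\epsilon=0$ if the initialization inequality is strict. At equality two initial centers may coincide, and the outcome depends on how ties are broken.
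\end{rem}

\section{Proof roadmap and technical challenges}\label{s:roadmap}

\subsection{Overview of the proof strategy}

The points of cluster $g$ that are assigned to center $h$ lie in a half-space far from $\mu_g$. Their average lies in the same half-space, so their average noise is large. Only a small set can have large average noise. We use this observation twice.

\medskip\noindent\textbf{Step 0: The noise.}
Lemma~\ref{lem:subsets} bounds the average noise of every subset of a cluster. Lemma~\ref{lem:exceptional} shows that a set $B$ of exceptional points, defined without reference to the algorithm, is an exponentially small fraction of the sample.

\medskip\noindent\textbf{Step 1: Averaging all misassigned points.}
Lemma~\ref{lem:coarse} shows that two iterations bring $\Gamma_s$ from nearly $1/2$ to below $0.007$, where it stays.

\medskip\noindent\textbf{Step 2: Averaging the misassigned points outside $B$.}
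Lemma~\ref{lem:fine} shows that every further iteration divides the error by three, apart from the contribution of $B$. It follows that $A_s\le2|B|/(\alpha n)$ after $2+\log n$ iterations.

\medskip
Several ingredients are borrowed. Bounds on subset means, and their use with the half-space property to control the updated centers, appear in \citet{kk} and \citet{lz}. The union bound over subsets and the use of Markov's inequality follow \citet{lz}. The division into good and exceptional points goes back to \citet{kk}. The comparison with the sample means of the true clusters, leading to a pathwise recursion with a fixed oracle term, is in the spirit of \citet{gz}. Splitting off the average perturbation from each center is taken from \citet{spbpl}. The tail bound \eqref{tail} and its proof by Gaussian averaging are essentially those of \citet{hkz}, and leaving one observation out is a standard device. The simplification comes from the way we treat the next three points.

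\subsection{Technical challenges}

\paragraph{(i) Counting errors near the edge of the basin.}
\citet{lz} and \citet{spbpl} count errors through a bound on the sample covariance and a concentration bound for sums of indicators. We read the count off inequality \eqref{key}, which is needed for the centers anyway. This is also sharp enough for the margin $\gamma$, which can be much smaller than $\rho_\sigma^{-1/2}$ when $Kr\gg n$. Some care is needed here. The proof of the misclustering recursion in \citet[Appendix~B.1]{spbpl} sets a threshold $\beta_{2,\sigma}=1/\rho_\sigma$ and later substitutes $1/\rho_\sigma$ for its square, which corresponds to the larger margin $\rho_\sigma^{-1/2}$. Lemma~\ref{lem:coarse} confirms that the margin they state is sufficient.

\paragraph{(ii) Interaction of noise and perturbation.}
The perturbation moves each center by at most $\epsilon$. Its interaction with $w_i$ is therefore at most $2\epsilon\|w_i\|$, which is negligible once the points with atypically long noise vectors are placed in $B$. No probability estimate involves $\epsilon$.

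\paragraph{(iii) Dependence between a point and its own center.}
A point pulls the mean of its true cluster toward itself. The resulting term has a favorable sign and can be dropped. What remains is an inner product of $w_i$ with an independent vector, to which the ordinary Chernoff bound applies.

\appendix

\section{Proof of the main results}\label{s:proofs}

\subsection{Notation and auxiliary quantities}

Throughout the proof of Theorem~\ref{thm:main} we assume \eqref{assumptions} and rescale so that $\Delta=1$. The definition of $\gamma$ then gives
\begin{equation}\label{scales}
1/\rho_\sigma\le\gamma,\qquad \sigma^2r\le\gamma^2\alpha n/K,\qquad \sigma^2\le\gamma^4\alpha.
\end{equation}
For $S\subseteq[n]$, $k\in[K]$ and $g\ne h$, write
\[
W_S=\sum_{i\in S}w_i,\qquad \tilde\mu_k=\mu_k+\bar w_{\cC_k},\qquad
u_{gh}=\frac{\mu_h-\mu_g}{\|\mu_h-\mu_g\|},\qquad U_{gh}^{(s)}=\cC_g\cap T_h^{(s)}.
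\]
We track the label error and the error of the unperturbed centers,
\[
H_s=\max_k\frac{\max\{|T_k^{(s)}\setminus\cC_k|,\ |\cC_k\setminus T_k^{(s)}|\}}{n_k},\qquad
D_s=\max_k\bigl\|\bar y^*_{T_k^{(s)}}-\tilde\mu_k\bigr\|.
\]
The weights $p_g=0.9\,\alpha n/K+0.1\,\alpha n_g$ satisfy $\sum_gp_g=\alpha n$ and $Kp_g\le n_g$. Summing over $g$ for the points that enter a cluster, and over $h$ for those that leave it, we see that for any $B\subseteq[n]$ and $x\ge0$,
\begin{equation}\label{count}
|U_{gh}^{(s)}\setminus B|\le xp_g\ \text{ for all }g\ne h
\quad\Longrightarrow\quad H_s\le x+\frac{|B|}{\alpha n}.
\end{equation}

\subsection{Concentration lemmas}

If $X\in\R^r$ is subG$(\sigma^2)$, $u$ is a unit vector and $t>0$, then
\begin{equation}\label{tail}
\Prob\bigl(\langle X,u\rangle>\sigma t\bigr)\le e^{-t^2/2},\qquad
\Prob\bigl(\|X\|>\sigma(\sqrt r+t)\bigr)\le e^{-t^2/2}.
\end{equation}
The first inequality is the Chernoff bound. For the second, take $\sigma=1$ and an independent $\xi\sim N(0,I_r)$. For $0<\lambda<1$,
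\[
\E e^{\lambda\|X\|^2/2}=\E e^{\sqrt\lambda\langle\xi,X\rangle}\le\E e^{\lambda\|\xi\|^2/2}=(1-\lambda)^{-r/2}.
\]
Markov's inequality with $1-\lambda=r/(\sqrt r+t)^2$ bounds the probability by $(1+t/\sqrt r)^re^{-t\sqrt r-t^2/2}\le e^{-t^2/2}$.

\begin{lemma}[Subset averages]\label{lem:subsets}
On an event $\cE$ of probability at least $1-1/n$,
\begin{align}
\|\bar w_S\|+\langle\bar w_S,u_{gh}\rangle_+&\le2\gamma\sqrt{\frac{p_g}{3|S|}}
&&\text{for all $g\ne h$ and nonempty $S\subseteq\cC_g$,}\label{averages}\\
\|W_S\|\le\sum_{g}\|W_{S\cap\cC_g}\|&\le\frac{\sqrt{3\alpha n|S|}}{\rho_\sigma}
&&\text{for all $S\subseteq[n]$.}\label{sums}
\end{align}
In particular, $\|W_S\|\le\sqrt3\,\gamma n_k$ for every $S\subseteq\cC_k$, and $\|\bar w_{\cC_k}\|\le\sqrt3\,\gamma$.
\end{lemma}

\begin{proof}
Let $\cE$ be the event that, for all $g\ne h$ and $S\subseteq\cC_g$,
\[
\|W_S\|\le\sigma\sqrt{|S|}\,\bigl(\sqrt r+\sqrt{2n_g}\bigr),\qquad
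\langle W_S,u_{gh}\rangle\le\sigma\sqrt{|S|}\,\sqrt{2n_g}.
\]
The vector $W_S$ is subG$(\sigma^2|S|)$, so by \eqref{tail} each inequality fails with probability at most $e^{-n_g}$. There are $K2^{n_g}$ of them for each $g$. Hence $\Prob(\cE^c)\le K^2(2/e)^{\alpha n}\le n^2e^{-0.3\alpha n}\le1/n$.

Adding the two bounds gives \eqref{averages}, because by \eqref{scales}
\[
\sigma^2\bigl(\sqrt r+\sqrt{8n_g}\bigr)^2\le\sigma^2(1.2\,r+48\,n_g)
\le\gamma^2\bigl(1.2\,\alpha n/K+48\gamma^2\alpha n_g\bigr)\le\tfrac43\gamma^2p_g.
\]
For \eqref{sums}, use $(\sqrt r+\sqrt{2n_g})^2\le3(r+n_g)$ and the Cauchy--Schwarz inequality to bound the sum over $g$ by $\sigma\sqrt{3|S|(Kr+n)}=\sqrt{3\alpha n|S|}/\rho_\sigma$.
\end{proof}

Call an index $i\in\cC_g$ \emph{exceptional} if
\begin{equation}\label{exceptional}
\|w_i\|>1+\sigma\sqrt r\qquad\text{or}\qquad
\langle w_i,\tilde\mu_h-\tilde\mu_g\rangle>0.4\,\|\mu_h-\mu_g\|^2\ \text{ for some }h\ne g.
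\end{equation}
From now on $B$ denotes the set of exceptional indices.

\begin{lemma}[Few exceptional points]\label{lem:exceptional}
$\Prob\bigl(\cE\cap\{|B|>\tfrac12\alpha n\,e^{-1/(16\sigma^2)}\}\bigr)\le e^{-1/\sigma}$.
\end{lemma}

\begin{proof}
Put $x=1/\sigma$ and fix $i\in\cC_g$. By \eqref{tail}, the first alternative in \eqref{exceptional} has probability at most $e^{-x^2/2}$. For the second, fix $h\ne g$ and let $d=\|\mu_h-\mu_g\|\ge1$. The vector
\[
v=\mu_h-\mu_g+\bar w_{\cC_h}-W_{\cC_g\setminus\{i\}}/n_g
\]
is independent of $w_i$, and
\[
\langle w_i,\tilde\mu_h-\tilde\mu_g\rangle=\langle w_i,v\rangle-\|w_i\|^2/n_g\le\langle w_i,v\rangle.
\]
On $\cE$ we have $\|v\|\le d+2\sqrt3\,\gamma\le1.01d$. Conditioning on $v$ and applying \eqref{tail},
\[
\Prob\bigl(\|v\|\le1.01d,\ \langle w_i,v\rangle>0.4d^2\bigr)
\le\exp\Bigl(-\frac{0.4^2d^2x^2}{2\cdot1.01^2}\Bigr)\le e^{-x^2/13}.
\]
Summing over $h$ and $i$ gives $\E[\,|B|\mathbf 1_{\cE}]\le nKe^{-x^2/13}$. By \eqref{scales}, $K\le1/\alpha\le\gamma^4x^2$, so $2K/\alpha\le x^4$ and $x\ge10^6$. Markov's inequality now bounds the probability in the lemma by
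\[
\frac{2K}{\alpha}\,e^{x^2/16-x^2/13}\le e^{4x-3x^2/208}\le e^{-x}.\qedhere
\]
\end{proof}

\subsection{One-step bounds for Lloyd's iterates}

The next two lemmas are deterministic statements on the event $\cE$. Define the margin at iteration $s$ by $m_s=\frac12-\Gamma_s-\epsilon$.

\begin{lemma}[Coarse step]\label{lem:coarse}
If $m_s\ge\gamma$, then no set $T_k^{(s+1)}$ is empty, and
\[
H_{s+1}\le\frac{\gamma^2}{3m_s^2}\le\frac13,\qquad
D_{s+1}\le0.6\sqrt{H_{s+1}},\qquad
\Gamma_{s+1}\le0.35\,\frac{\gamma}{m_s}+0.003.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Labels.}
Let $g\ne h$ and suppose that $U=U_{gh}^{(s+1)}$ is nonempty. The points $y_i$, $i\in U$, lie in the convex set $\{y:\|y-\hat\mu_h^{(s)}\|\le\|y-\hat\mu_g^{(s)}\|\}$, and hence so does $\bar y_U$. Replace $\bar y_U$ by $\bar y_U^*=\mu_g+\bar w_U$, and the two centers by the true means. This changes each side by at most $\epsilon+\Gamma_s=\frac12-m_s$, so
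\begin{equation}\label{key}
\|\bar y_U^*-\mu_h\|\le\|\bar w_U\|+1-2m_s.
\end{equation}
The left side is at least $\langle\mu_h-\bar y_U^*,u_{gh}\rangle\ge1-\langle\bar w_U,u_{gh}\rangle$. By \eqref{averages},
\[
2m_s\le\|\bar w_U\|+\langle\bar w_U,u_{gh}\rangle\le2\gamma\sqrt{\frac{p_g}{3|U|}}.
\]
Thus $|U|\le\gamma^2p_g/(3m_s^2)$. Applying \eqref{count} with the empty set in place of $B$ gives the bound on $H:=H_{s+1}$.

\medskip\noindent\textbf{Step 2: Centers.}
Fix $h$ and write $T=T_h^{(s+1)}$, $I=T\setminus\cC_h$ and $O=\cC_h\setminus T$. Then $|I|,|O|\le Hn_h$ and $|T|\ge(1-H)n_h+|I|$. It follows that $|T|\ge2n_h/3$ and $|I|\le H|T|$. Since $T=(\cC_h\setminus O)\cup I$,
\[
|T|\,(\bar y_T^*-\tilde\mu_h)=\sum_{i\in I}(y_i^*-\mu_h)-W_O+(|O|-|I|)\,\bar w_{\cC_h}.
\]
Apply \eqref{key} to each nonempty set $I\cap\cC_g=U_{gh}^{(s+1)}$ to get
\[
|T|\,\|\bar y_T^*-\tilde\mu_h\|\le|I|+\sum_g\|W_{I\cap\cC_g}\|+\|W_O\|+Hn_h\|\bar w_{\cC_h}\|.
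\]
By \eqref{sums}, each of the last three terms is at most $\gamma n_h\sqrt{3H}$. Dividing by $|T|$ and using $H\le1/3$ yields
\[
D_{s+1}\le H+8\gamma\sqrt H\le0.6\sqrt H\le0.35\,\gamma/m_s.
\]
Finally, $\hat\mu_h^{(s+1)}-\mu_h=(\bar y_T^*-\tilde\mu_h)+\bar e_T+\bar w_{\cC_h}$. Therefore $\Gamma_{s+1}\le D_{s+1}+\epsilon+\sqrt3\,\gamma\le D_{s+1}+0.003$.
\end{proof}

\begin{lemma}[Contraction]\label{lem:fine}
Let $s\ge1$. If $\Gamma_s\le0.007$ and $D_s\le0.6\sqrt{H_s}$, then
\[
H_{s+1}\le\frac{H_s}3+\frac{|B|}{\alpha n}.
\]
\end{lemma}

\begin{proof}
Let $g\ne h$ and $d=\|\mu_h-\mu_g\|\ge1$, and suppose that $S=U_{gh}^{(s+1)}\setminus B$ is nonempty. Write $\hat\mu_k$ for $\hat\mu_k^{(s)}$. For $i\in S$, expanding $\|y_i-\hat\mu_h\|^2\le\|y_i-\hat\mu_g\|^2$ around $\mu_g$ gives
\[
2\langle w_i+e_i,\hat\mu_h-\hat\mu_g\rangle\ge\|\hat\mu_h-\mu_g\|^2-\|\hat\mu_g-\mu_g\|^2\ge(d-\Gamma_s)^2-\Gamma_s^2.
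\]
As $\|\hat\mu_h-\hat\mu_g\|\le2d$, we obtain
\[
\langle w_i,\hat\mu_h-\hat\mu_g\rangle\ge d^2/2-(\Gamma_s+2\epsilon)\,d\ge0.49\,d^2.
\]
Now write $\hat\mu_k=\tilde\mu_k+\phi_k+\zeta_k$, where $\phi_k$ is the average of the $e_j$ over $T_k^{(s)}$. Then $\|\phi_k\|\le\epsilon$ and $\|\zeta_k\|\le D_s$. Because $i$ is not exceptional,
\[
\langle w_i,\tilde\mu_h-\tilde\mu_g\rangle\le0.4\,d^2,\qquad
\langle w_i,\phi_h-\phi_g\rangle\le2\epsilon(1+\sigma\sqrt r)\le0.002.
\]
Hence $\langle w_i,\zeta_h-\zeta_g\rangle\ge0.08$ for every $i\in S$. Averaging over $S$ and applying \eqref{averages},
\[
0.08\le2D_s\|\bar w_S\|\le2.4\,\gamma\sqrt{\frac{H_sp_g}{3|S|}}.
\]
Thus $|S|\le(30\gamma)^2H_sp_g/3\le H_sp_g/3$, and \eqref{count} gives the claim.
\end{proof}

\subsection{Main proof of Theorem~\ref{thm:main}}

\begin{proof}
We work on the event $\cE\cap\{|B|\le\frac12\alpha n\,e^{-1/(16\sigma^2)}\}$. It is determined by the noise, and by Lemmas~\ref{lem:subsets} and~\ref{lem:exceptional} it has probability at least $1-1/n-e^{-1/\sigma}$.

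\medskip\noindent\textbf{Step 1: Initialization.}
Condition \eqref{init-centers} says that $m_0\ge\gamma$. Under \eqref{init-labels} we have $G_0\le1/2$, so each $T=T_h^{(0)}$ has at least $\alpha n/2$ elements. At most a fraction $G_0$ of them lie outside $\cC_h$. By \eqref{sums},
\[
\|\hat\mu_h^{(0)}-\mu_h\|\le G_0\Delta_{\max}+\|\bar w_T\|+\epsilon
\le G_0\Delta_{\max}+\frac{\sqrt6}{\rho_\sigma}+\epsilon\le\frac12-\gamma-\epsilon.
\]
So $m_0\ge\gamma$ in this case too.

\medskip\noindent\textbf{Step 2: The first two iterations.}
By Lemma~\ref{lem:coarse}, $m_s\ge\gamma$ implies $\Gamma_{s+1}\le0.353$, and hence $m_{s+1}\ge0.1\ge\gamma$. The lemma therefore applies at every iteration, and no cluster becomes empty. For $s\ge2$ we have $m_{s-1}\ge0.1$, so
\[
\Gamma_s\le3.5\gamma+0.003\le0.007,\qquad D_s\le0.6\sqrt{H_s},\qquad H_s\le1/3.
\]

\medskip\noindent\textbf{Step 3: Iterating the contraction.}
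Lemma~\ref{lem:fine} now applies for all $s\ge2$ and gives $H_s\le3^{1-s}+3|B|/(2\alpha n)$. Also $nA_s\le\sum_k|\cC_k\setminus T_k^{(s)}|\le nH_s$. For $s\ge2+\log n$ we conclude that
\[
nA_s\le\frac13+\frac{3|B|}{2\alpha}.
\]
If $B$ is empty, the integer $nA_s$ is zero. Otherwise $1/3\le|B|/(2\alpha)$. In both cases $A_s\le2|B|/(\alpha n)\le e^{-1/(16\sigma^2)}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:original}}

\begin{proof}
Since $K\ge2$, we have $\alpha n\ge10\log n$ and $\rho_\sigma\ge\sqrt2\cdot10^6$. Remark~\ref{rem:snr} then gives $\gamma\le10^{-3}$. Using $\alpha\le1/K$,
\[
\frac{\epsilon(\Delta+\sigma\sqrt r)}{\Delta^2}
=\frac{\sqrt\alpha}{\rho_\epsilon}+\frac{\epsilon\sigma\sqrt r}{\Delta^2}
\le\frac1{C_3K}+\frac1{C_4\sqrt r}\le10^{-3}.
\]
Thus \eqref{assumptions} holds. Because $\sqrt\alpha/\rho_\epsilon=\epsilon/\Delta$ and $c_\epsilon>1$, the two initialization conditions of the corollary imply \eqref{init-labels} and \eqref{init-centers}, respectively. Finally, $4\log n\ge2+\log n$ for $n\ge2$, so Theorem~\ref{thm:main} gives the result.
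\end{proof}

\end{document}
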